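# Approximating Quadratic Optimization with $k$ Negative Eigenvalues: The Exponent 2/3 and Its Optimality under Randomized ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods for non-convex quadratic optimization (QO) typically solve a relaxation and then extract a feasible point from it. We ask how good the resulting bound and point can be guaranteed to be, relative to the range of the objective. Consider an arbitrary polytope in standard form with $n$ variables, and an objective with $k$ negative eigenvalues. We prove that the reformulation-linearization relaxation with a semi-definite constraint has approximation ratio at most $1+2(k^2\ln 2n)^{1/3}$. A deterministic rounding procedure attains the same ratio, whereas the classical guarantee for general polytopes is $O(n^2)$. We then show that the exponent of $k$ is the right one. The relaxation has ratio $\Omega(k^{2/3}/\log k)$ on instances with $n=k^{O(1)}$. Moreover, under the randomized Exponential Time Hypothesis (ETH), no polynomial-time algorithm achieves ratio $k^{2/3-\varepsilon}n^{o(1)}$. These lower bounds concern the dependence on $k$ and do not determine the best ratio in terms of $n$ alone.

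**Key words:** Quadratic Optimization, Reformulation-Linearization Technique, Semi-Definite Relaxation, Approximation Algorithm, Hardness of Approximation

## 1. Introduction

Quadratic objectives with linear constraints arise in finance, graph theory, game theory, and two-stage robust optimization. When the objective is indefinite, large instances are usually handled by computing a lower bound and a good feasible point. It is therefore natural to ask what can be guaranteed about the two.

We study the problem

$$\min_{x\in\mathcal X}\ f(x):=x^\top Qx+c^\top x,\qquad \mathcal X=\{x\in\mathbb R^n: Ax=b,\ x\ge0\},\tag{QO}$$

where $\mathcal X$ is non-empty and compact, and $Q$ is symmetric with $k$ negative eigenvalues. The problem is convex for $k=0$ and NP-hard already for $k=1$ (Pardalos and Vavasis 1991).

Let $f_{\min}$ and $f_{\max}$ be the extreme values of $f$ on $\mathcal X$, and let $R=f_{\max}-f_{\min}$. As is customary (Vavasis 1992), we measure errors against $R$. For $\rho\ge1$, a point $x\in\mathcal X$, respectively a lower bound $\mathrm{LB}\le f_{\min}$, has *ratio* $\rho$ if

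$$f_{\max}-f(x)\ge R/\rho,\qquad\text{respectively}\qquad f_{\max}-\mathrm{LB}\le\rho R.$$

In both cases, ratio 1 means exactness.

For general polytopes, Ye (1992) and Vavasis (1993) obtain ratio $O(n^2)$ by optimizing over an inscribed ellipsoid; see also Fu et al. (1998). We know of no better published polynomial-time guarantee for general indefinite instances. The scheme of Vavasis (1992) reaches any accuracy, but takes time exponential in $k$. On the negative side, ratio $2^{(\log n)^\eta}$ is unattainable for some $\eta>0$ unless NP has quasi-polynomial algorithms (Bellare and Rogaway 1995, Feige and Lovász 1992).

More is known for special feasible regions. Constant ratios are available for boxes (Nesterov 1998, Ye 1999) and simplices (Bomze and De Klerk 2002). Logarithmic ratios hold for quadratic forms over centrally symmetric polytopes (Nemirovski et al. 1999), and polylogarithmic ones for bi-linear packing problems (El Housni et al. 2021). Other work studies convergent hierarchies (Zeiss et al. 2026) or additive errors in quasi-polynomial time (Bernasconi et al. 2026).

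Our starting point is the work of Khademi and Marandi. They recast (QO) as an adjustable robust problem and show that a hybrid decision rule for it is equivalent to a reformulation-linearization technique (RLT). Their algorithm computes a lower bound, extracts one scenario per constraint, and improves the best scenario by the mountain climbing procedure of Konno (1976). It performs well numerically, but comes without a ratio for general instances.

This paper makes three contributions. First, we show that a method with the same outline has a strong guarantee once a semi-definite constraint and one further search direction are added. Both its bound and its point have ratio $1+2(k^2\ln 2n)^{1/3}$ (Theorem 1). In particular, the general ratio drops from $O(n^2)$ to $O(n^{2/3}\log^{1/3}n)$.

Second, we prove that under randomized ETH no polynomial-time method improves the exponent of $k$, even if it may lose a further factor $n^{o(1)}$ (Theorem 2).

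Third, we prove without any complexity assumption that our analysis of the relaxation is tight up to logarithmic factors, on instances with $n=k^{O(1)}$ (Theorem 3).

Section 2 studies the relaxation, and Section 3 gives the algorithm. Section 4 constructs the hard instances, from which Section 5 derives both lower bounds. Section 6 concludes.

### 1.1. Notation

We write $B\succeq0$ for positive semi-definiteness, $B\ge0$ for entrywise non-negativity, and $\langle B,C\rangle=\sum_{ij}B_{ij}C_{ij}$. The $i$-th unit vector is $e_i$, the Euclidean norm is $\|\cdot\|$, and $\log$ has base 2. The width of $\mathcal X$ in direction $a$ is

$$\operatorname{wd}(a)=\max_{y\in\mathcal X}a^\top y-\min_{y\in\mathcal X}a^\top y.$$

## 2. The Semi-Definite RLT Relaxation

We use the doubly non-negative relaxation (Anstreicher 2009, Burer 2009):

$$\mathrm{LB}=\min_{x,\ \gamma=\gamma^\top}\left\{\langle Q,\gamma\rangle+c^\top x:\ x\in\mathcal X,\ A\gamma=bx^\top,\ \gamma\ge0,\ \gamma\succeq xx^\top\right\}.\tag{DNN}$$

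Taking $\gamma=xx^\top$ shows that $\mathrm{LB}\le f_{\min}$. The decision rule bound of Khademi and Marandi omits the last constraint and replaces $\langle Q^+,\gamma\rangle$ by $x^\top Q^+x$, for a splitting $Q=Q^++Q^-$ with $Q^+,-Q^-\succeq0$. So (DNN) is at least as tight for every splitting.

Throughout this section, $(\bar x,\gamma)$ is feasible for (DNN), $\Sigma=\gamma-\bar x\bar x^\top$, and $I=\{i:\bar x_i>0\}$. We begin with two standard consequences of the RLT constraints; for the first, compare Lovász and Schrijver (1991).

**LEMMA 1.** *We have $A\Sigma=0$, and the following hold.*

*(a) If $i\notin I$, then $\Sigma e_i=0$. If $i\in I$, then the scenario $x^i:=\gamma e_i/\bar x_i$ lies in $\mathcal X$, and $x^i-\bar x=\Sigma e_i/\bar x_i$.*

*(b) For every $a\in\mathbb R^n$, we have $a^\top\Sigma a\le\operatorname{wd}(a)^2/4$.*

*Proof.* First, $A\Sigma=b\bar x^\top-b\bar x^\top=0$. The column $\gamma e_i$ is non-negative and satisfies $A\gamma e_i=\bar x_ib$. If $\bar x_i=0$, it is a recession direction of the compact set $\mathcal X$, so it vanishes. This proves (a).

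For (b), let $U$ and $L$ be the maximum and minimum of $a^\top x$ on $\mathcal X$. By linear duality, there are $g,h\ge0$ such that $U-a^\top x=g^\top x$ and $a^\top x-L=h^\top x$ whenever $Ax=b$. The range of $\Sigma$ lies in $\ker A$, where $g$ and $h$ act as $-a$ and $a$. Hence

$$0\le g^\top\gamma h=(U-a^\top\bar x)(a^\top\bar x-L)-a^\top\Sigma a\le\tfrac14(U-L)^2-a^\top\Sigma a.\qquad\square$$

By (b), the feasible region of (DNN) is compact, so the minimum is attained.

Let $z_1,\dots,z_n$ be orthonormal eigenvectors of $\Sigma^{1/2}Q\Sigma^{1/2}$, with eigenvalues $\lambda_j$, and put $v_j=\Sigma^{1/2}z_j$. Then

$$\Sigma=\sum_jv_jv_j^\top,\qquad Av_j=0,\qquad v_j^\top Qv_j=\lambda_j,\qquad v_j^\top Qv_l=0\quad(j\ne l).\tag{1}$$

The objective value of $(\bar x,\gamma)$ is $f(\bar x)+\sum_j\lambda_j$. Let $J=\{j:\lambda_j<0\}$. The vectors $v_j$, $j\in J$, are linearly independent, and $Q$ is negative definite on their span. Thus $|J|\le k$.

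The key step is to apply part (b) of Lemma 1 to the directions generated by part (a).

**LEMMA 2.** *For $i\in I$, let $a^i=Q(x^i-\bar x)$ and $m_{ij}=\lambda_j(v_j)_i/\bar x_i$. Then $\sum_jm_{ij}^2\le\operatorname{wd}(a^i)^2/4$.*

*Proof.* By (1), $v_j^\top a^i=v_j^\top Q\Sigma e_i/\bar x_i=m_{ij}$. Therefore $\sum_jm_{ij}^2=(a^i)^\top\Sigma a^i$, and Lemma 1(b) applies. $\square$

We also use the classical hyperbolic cosine argument (Spencer 1977).

**LEMMA 3.** *Suppose that $\nu>0$ and $\sum_{j\in J}m_{ij}^2\le\nu^2$ for all $i\in I$. A greedy procedure finds signs $\sigma_j\in\{\pm1\}$ with $|\sum_{j\in J}\sigma_jm_{ij}|\le\nu\sqrt{2\ln2n}$ for all $i\in I$.*

*Proof.* Let $\tau=\sqrt{2\ln2n}/\nu$ and $\Phi(\sigma)=\sum_i\cosh(\tau\sum_j\sigma_jm_{ij})$. For independent uniform signs,

$$\mathbb E\Phi=\sum_i\prod_j\cosh(\tau m_{ij})\le n\,e^{\tau^2\nu^2/2}=2n^2.$$

Conditional expectations have a similar product form, so we can fix the signs one at a time without increasing the expectation. At the end, $\exp(\tau|\sum_j\sigma_jm_{ij}|)\le2\Phi(\sigma)\le4n^2$ for every $i$. $\square$

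## 3. Solution Method

The algorithm builds a set $\mathcal C$ of at most $4n+3$ feasible points and returns the best one. Step 2 computes best responses to the scenarios, as in mountain climbing. Step 3 combines eigenvectors with signs, an idea of Nemirovski et al. (1999). Here each $v_j$ is also weighted by $\lambda_j$. Lemma 2 then controls feasibility without any symmetry of $\mathcal X$.

> **Algorithm 1** Scenario-Based Rounding
>
> **Input:** $Q$, $c$, $A$, and $b$.
>
> **(Step 1) Lower bound.** Solve (DNN) to obtain $(\bar x,\gamma)$ and $\mathrm{LB}$. Set $\mathcal C=\{\bar x\}$.
>
> **(Step 2) Best responses.** For each $i\in I$, find a maximizer $y^i_+$ and a minimizer $y^i_-$ of $(a^i)^\top y$ over $\mathcal X$. Add the four points $\frac12(x^i+y^i_\pm)$ and $\frac12(\bar x+y^i_\pm)$ to $\mathcal C$.
>
> **(Step 3) Negative curvature.** If $J\ne\emptyset$, take the signs of Lemma 3 with $\nu^2=\max_i\sum_{j\in J}m_{ij}^2$. Let $u=\sum_{j\in J}\sigma_j\lambda_jv_j$ and $\theta=\max_{i\in I}|u_i|/\bar x_i$. Add $\bar x\pm u/\theta$ to $\mathcal C$.
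>
> **Output:** $\mathrm{LB}$ and a minimizer $\hat x$ of $f$ over $\mathcal C$.

**THEOREM 1.** *For every instance of (QO), we have $\mathcal C\subseteq\mathcal X$. With $\delta=\max_{\mathcal C}f-\min_{\mathcal C}f$,*

$$\sum_{j\in J}|\lambda_j|^3\le8\,\delta^3\ln2n.\tag{2}$$

*Consequently, both $\hat x$ and $\mathrm{LB}$ have ratio*

$$\rho=1+2\,(k^2\ln2n)^{1/3}.$$

*Proof.* The points of Step 2 are feasible by Lemma 1(a). Expanding $f$ gives

$$f\Big(\tfrac{x^i+y^i_+}2\Big)-f\Big(\tfrac{x^i+y^i_-}2\Big)-f\Big(\tfrac{\bar x+y^i_+}2\Big)+f\Big(\tfrac{\bar x+y^i_-}2\Big)=\tfrac12(x^i-\bar x)^\top Q(y^i_+-y^i_-).$$

The left side is at most $2\delta$, and the right side equals $\operatorname{wd}(a^i)/2$. So $\operatorname{wd}(a^i)\le4\delta$.

If $J=\emptyset$, then (2) is trivial. Otherwise, (1) gives $u^\top Qu=-\sum_{j\in J}|\lambda_j|^3<0$ for every choice of signs. Moreover, $Au=0$, and $u_i=0$ for $i\notin I$. Hence $\nu,\theta>0$ and $\bar x\pm u/\theta\in\mathcal X$.

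Lemma 2 gives $\nu\le2\delta$. Since $u_i/\bar x_i=\sum_{j\in J}\sigma_jm_{ij}$, Lemma 3 gives $\theta^2\le8\delta^2\ln2n$. Now (2) follows from

$$\frac2{\theta^2}\sum_{j\in J}|\lambda_j|^3=2f(\bar x)-f(\bar x+u/\theta)-f(\bar x-u/\theta)\le2\delta.$$

By Hölder's inequality and $|J|\le k$,

$$f(\hat x)-\mathrm{LB}\le f(\bar x)-\mathrm{LB}\le\sum_{j\in J}|\lambda_j|\le k^{2/3}\Big(\sum_{j\in J}|\lambda_j|^3\Big)^{1/3}\le(\rho-1)\delta.$$

Finally, $\delta\le f_{\max}-f(\hat x)$. Therefore

$$R\le f_{\max}-\mathrm{LB}\le\rho\,\big(f_{\max}-f(\hat x)\big)\le\rho R,$$

which proves both ratios. $\square$

**REMARK 1.** Algorithm 1 solves one semi-definite problem, at most $2n$ linear problems, and one eigenvalue problem. As usual, we count these as polynomial-time operations and ignore their arbitrarily small numerical errors. Inequality (2) uses only the feasibility of $(\bar x,\gamma)$. A polytope given by $m$ inequalities is covered with $n=m$, by using the slacks as variables.

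**REMARK 2.** The factor $(\ln 2n)^{1/3}$ is needed. Let $W$ be a $\frac12$-net of the unit sphere in $\mathbb R^k$ with $n=|W|\le5^k$. Minimize $-\|y\|^2$ subject to $w^\top y\le1$ for all $w\in W$. Then $f_{\max}=0$ and $0<R\le4$. In slack variables, $\bar x_w=1$ and $\gamma_{ww'}=1+w^\top w'$ are feasible for (DNN), with value $-k$. The ratio is thus at least $k/4$, while Theorem 1 gives $O(k)$.

## 4. A Family of Hard Instances

We now construct instances of rank at most $3s^3$ from systems of constraints. A solution of the system produces the objective value $-s^3$. Without a solution, all objective values are $O(s\log s)$ in magnitude.

The system is encoded on an $s\times s$ grid. A feasible point can always pretend to know a few rows or columns, and each would contribute about $s^2$ to a sum of squares. We give lines and cells opposite signs, so that these contributions cancel. A true solution survives because each cell lies on two lines but is subtracted only once.

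The feasible region consists of consistent local distributions, as in Sherali and Adams (1990). The use of large overlapping views under ETH is in the spirit of Dinur and Manurangsi (2018).

### 4.1. Construction

Fix an integer $d\ge2$ and put $D=d^2$. Constants in $O(\cdot)$ may depend on $d$. Let $s\ge2D$ be a power of two, let $\mathbb F$ be the field with $s^{15D}$ elements, and put

$$\Lambda=D\log|\mathbb F|=15d^4\log s.$$

The unknown is a tuple $Z=(Z_0,\dots,Z_{d-1})$ of matrices in $\mathbb F^{d\times d}$, called *slices*. A *system* is a non-empty list of at most $2^\Lambda$ constraints on $Z$, each depending on at most three slices.

**Grid.** Choose vectors $p_1,\dots,p_s,q_1,\dots,q_s\in\mathbb F^d$. The *label* of row $i$ is $(p_i^\top Z_h)_h$, and the label of column $j$ is $(Z_hq_j)_h$. Rows and columns are called *lines*. Each line has at most $2^\Lambda$ labels. The *value* of cell $(i,j)$ is

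$$Z[i,j]=(p_i^\top Z_hq_j)_h\in\mathbb F^d.$$

It is determined by the label of either line through the cell. A *transversal* is a set of $D$ cells in distinct rows and distinct columns.

**Fingerprints.** For $t\in\mathbb F$, the *fingerprint* of $Z$ is $P_t(Z)=\sum_ht^hZ_h$. For $w\in\mathbb F^d$, write $w(t)=\sum_ht^hw_h$. Thus $p_i^\top P_t(Z)q_j=Z[i,j](t)$.

**Feasible region.** A *view* $(t,i,j,\kappa)$, where $\kappa$ is a constraint, has four parts: the fingerprint at $t$, the label of row $i$, the label of column $j$, and the slices in $\kappa$. An *outcome* of the view is a joint value that these parts take at some $Z$ satisfying $\kappa$.

A point $x\in\mathcal X$ assigns to each view a probability distribution on its outcomes. Whenever two views agree in some of their four indices, we require that the corresponding parts have the same joint law. This defines a polytope in standard form, possibly empty, with

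$$n\le|\mathbb F|\,s^2\cdot2^\Lambda\cdot2^{6\Lambda}\le2^{8\Lambda}=s^{120d^4}\tag{3}$$

variables.

**Objective.** Choose a vector $\phi_\ell(\alpha)\in\{\pm1\}^{s^2}$ for every line $\ell$ and label $\alpha$. Choose a vector $\psi_{ij}(w)\in\{\pm1\}^s$ for every cell $(i,j)$ and value $w$. Split $\mathbb R^{3s^3}$ into $2s$ line blocks of length $s^2$ and $s^2$ cell blocks of length $s$, and define

$$[\xi,\xi']=\sum_\ell\xi_\ell^\top\xi'_\ell-\sum_{i,j}\xi_{ij}^\top\xi'_{ij}.$$

Let $\xi(x)$ be the vector whose blocks are the expectations of $\phi_\ell$ and $\psi_{ij}$ under $x$, each read from one fixed view. The map $\xi$ is linear, so

$$f(x)=-[\xi(x),\xi(x)]$$

is a quadratic form with integer coefficients and rank at most $3s^3$.

Let $S_\ell(\alpha)\in\mathbb R^{3s^3}$ carry $\phi_\ell(\alpha)$ in the block of $\ell$, the corresponding vectors $\psi_{ij}$ in the cells of $\ell$, and zeros elsewhere. A *trimmed vector* on $\ell$ is obtained from some $S_\ell(\alpha)$ by erasing fewer than $2D$ cell blocks. Two trimmed vectors *collide* if their labels are equal, or have the same value in a cell that both retain.

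**LEMMA 4.** *Choose all $p_i$, $q_j$, and all signs independently and uniformly. With probability tending to one as $s\to\infty$, the following hold.*

*(P1) For every transversal, its matrices $p_iq_j^\top$ form a basis of $\mathbb F^{d\times d}$. Consequently, distinct labels of a line agree in fewer than $D$ cells.*

*(P2) For every line $\ell$ and all labels $\alpha,\alpha'$, we have $|[S_\ell(\alpha),S_\ell(\alpha')]|\le\Gamma:=Ds+4s\sqrt\Lambda$.*

*(P3) Every sum of at most $s^2$ pairwise non-colliding trimmed vectors on one line has squared norm at most $8s^4\Lambda$.*

The proof consists of three union bounds and is given in Appendix A.

### 4.2. The Range of the Objective

**PROPOSITION 1.** *There is a constant $C$, depending only on $d$, such that (P1)–(P3) imply the following with $\omega=Cs\log s$.*

*(a) If the system has no solution, then $|f|\le\omega$ on $\mathcal X$.*

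*(b) If the system has exactly one solution, then $f_{\min}\le-s^3$ and $f_{\max}\le\omega$.*

*Proof.* In case (b), let $Z^*$ be the solution. The point masses on its outcomes form a point of $\mathcal X$. Its image $\xi^*$ is a sign vector, so $[\xi^*,\xi^*]=2s^3-s^3=s^3$. Hence $f_{\min}\le-s^3$. In case (a), all references to $Z^*$ and $\xi^*$ below are omitted.

Fix any $x\in\mathcal X$. Each event below involves only parts of a single view, and its probability is the same in every view containing those parts. In particular, the law of a cell value does not depend on $t$. Its joint law with a fingerprint can be computed from either line through the cell.

*Step 1: choosing a fingerprint.* Call a value *listed* for a cell if it has probability at least $s^{-8}$, or if it is the value of $Z^*$ there. There are at most $s^2(s^8+1)\le s^{11}$ pairs of a cell and a listed value $w$. For such a pair, a *false match* is the event that the cell takes a value $w'\ne w$ with $w'(t)=w(t)$.

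For fixed $w'\ne w$, this equation has fewer than $d$ solutions $t$. By averaging, we can fix $t$ so that the probabilities of all false matches sum to at most

$$\eta:=d\,s^{11}/|\mathbb F|.$$

Let $P$ be the random fingerprint at this $t$. We say that $P$ *matches* $w$ at $(i,j)$ if $p_i^\top Pq_j=w(t)$. A cell is *matched* if $P$ matches one of its listed values. A cell that takes a listed value is always matched.

Call $P$ *planted* if $P=P_t(Z^*)$. Call it *bad* if it is not planted and the matched cells contain a transversal. Otherwise, call it *regular*.

*Step 2: bad fingerprints are rare.* Fix a transversal and one listed value for each of its cells. By (P1), exactly one tuple $\hat Z$ has these values, and a fingerprint matching all of them equals $P_t(\hat Z)$. If $\hat Z$ is a solution, this fingerprint is planted.

Otherwise, $\hat Z$ violates some constraint $\kappa$. Consider the joint law of $P$ and the slices in $\kappa$. These slices satisfy $\kappa$, so they differ from those of $\hat Z$. By (P1), they differ at some cell $(i,j)$ of the transversal.

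Now take the event that $P$ matches $\hat Z[i,j]$ at $(i,j)$ while the slices in $\kappa$ differ from those of $\hat Z$ at that cell. Its probability can be computed in the view $(t,i,j,\kappa)$, where it implies a false match. Summing over the transversal, $P$ matches all the chosen values with probability at most $\eta$. There are at most $s^{11D}$ choices, so

$$\Pr(P\text{ is bad})\le s^{11D}\eta=d\,s^{11-4D}\le s^{-4}.$$

If $P$ is planted, it matches the value of $Z^*$ in every cell. A line then has the label of $Z^*$, unless a false match occurs in one of its cells.

Let $\beta=\Pr(P\text{ is planted})$, so that $\beta=0$ in case (a). Let $\xi^\circ$ be defined like $\xi(x)$, with the indicator of "$P$ is regular" inserted in every expectation. We have shown that every coordinate of $\xi(x)-\beta\xi^*-\xi^\circ$ has magnitude at most $s^{-4}+2\eta\le3s^{-4}$. All coordinates of $\xi(x)$ and $\beta\xi^*+\xi^\circ$ lie in $[-1,1]$. Therefore

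$$-f(x)=\beta^2s^3+2\beta[\xi^*,\xi^\circ]+[\xi^\circ,\xi^\circ]+O(1).\tag{4}$$

*Step 3: the structure of a regular fingerprint.* Let $P$ be regular, and call a line *rich* if it has at least $D$ matched cells. There are fewer than $D$ rich rows, since otherwise we could pick a matched transversal greedily. Likewise, there are fewer than $D$ rich columns.

Call a cell *exceptional* if it lies on two rich lines, or if it is matched and lies on no rich line. Fewer than $D^2$ cells are of the first kind. To count the second kind, take a maximal set of matched cells in distinct rows and columns. It has fewer than $D$ members, so fewer than $2D$ lines cover all matched cells. Each of these lines that is not rich has fewer than $D$ matched cells. In total, there are fewer than $3D^2$ exceptional cells.

Write $\alpha_\ell$ for the random label of $\ell$, and set

$$S=\sum_\ell\mathbb E\big[\mathbf 1\{P\text{ regular},\ \ell\text{ rich}\}\,S_\ell(\alpha_\ell)\big],\qquad T=\xi^\circ-S.$$

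Then $S$ is a non-negative combination of vectors $S_\ell(\alpha)$ with total weight at most $2D$.

*Step 4: the remainder $T$ is short.* For each line $\ell$, define a random vector $\zeta_\ell$ as follows. If $P$ is regular and $\ell$ is not rich, take $S_\ell(\alpha_\ell)$ and erase the cells that are matched or lie on a rich line. By Step 3, this is a trimmed vector. Otherwise, let $\zeta_\ell=0$.

A retained cell has an unlisted value, whose probability is below $s^{-8}$. At least one cell is retained, so the label also has probability below $s^{-8}$. Among $s^2$ independent copies of $\zeta_\ell$, a collision therefore occurs with probability at most $\frac12s^4(s+1)s^{-8}\le s^{-3}$.

Without a collision, the average of the copies has squared norm at most $8\Lambda$, by (P3). In every case, its squared norm is at most $2s^2$. Jensen's inequality gives

$$\|\mathbb E\zeta_\ell\|^2\le8\Lambda+2/s\le9\Lambda.$$

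The block of $T$ for line $\ell$ equals that of $\mathbb E\zeta_\ell$. The block of $T$ for cell $(i,j)$ is

$$\mathbb E\big[\mathbf 1\{P\text{ regular}\}\,\big(1-\mathbf 1\{\text{row }i\text{ rich}\}-\mathbf 1\{\text{column }j\text{ rich}\}\big)\,\psi_{ij}\big].$$

The integrand differs from the corresponding block of $\zeta_{\text{row }i}$ only when $P$ is regular and the cell is exceptional. The difference is then $\pm\psi_{ij}$, which has norm $\sqrt s$. Hence

$$\|T\|\le\sqrt{2s\cdot9\Lambda}+3D^2\sqrt s=O\big(\sqrt{s\log s}\big).\tag{5}$$

*Step 5: cancellation.* On the blocks of a line $\ell$ and its cells, each of $\xi^\circ$ and $\xi^*$ is a non-negative combination of vectors $S_\ell(\alpha')$ with total weight at most one. So (P2) gives

$$|[S,\xi^\circ]|\le2D\Gamma,\qquad|[S,\xi^*]|\le2D\Gamma.$$

Distinct lines share at most one cell, so $|[S_\ell(\alpha),S_{\ell'}(\alpha')]|\le s\le\Gamma$ for $\ell\ne\ell'$. Together with (P2), this gives $|[S,S]|\le4D^2\Gamma$. Using (5) and $\|\xi^*\|^2=3s^3$, we obtain

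$$[\xi^\circ,\xi^\circ]=2[S,\xi^\circ]-[S,S]+[T,T]=O(s\log s),$$

$$[\xi^*,\xi^\circ]=[\xi^*,S]+[\xi^*,T]=O\big(s^2\sqrt{\log s}\big).$$

Substituting in (4), there is a constant $C'$ such that

$$|f(x)+\beta^2s^3|\le C'\beta s^2\sqrt{\log s}+C's\log s.$$

For $\beta=0$, this proves (a). For every $\beta$, we have $C'\beta s^2\sqrt{\log s}-\beta^2s^3\le\frac14C'^2s\log s$, which completes (b). $\square$

## 5. Optimality of the Exponent

### 5.1. Polynomial-Time Algorithms

Randomized ETH asserts that, for some $\varepsilon_0>0$, no bounded-error randomized algorithm decides 3-SAT on $N$ variables in time $O(2^{\varepsilon_0N})$. Calabro et al. (2008) prove that this implies the same statement, with another positive constant, for formulas promised to have at most one satisfying assignment.

**THEOREM 2.** *Assume randomized ETH. Let $0<\varepsilon<2/3$, and let $H(n)\ge1$ satisfy $H(n)=n^{o(1)}$. No randomized polynomial-time algorithm returns, with probability at least $2/3$ on every rational instance of (QO), a feasible point of ratio*

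$$H(n)\,(1+k)^{2/3-\varepsilon}.$$

*The same holds for a lower bound of this ratio. Both statements remain true with $\operatorname{rank}Q$ in place of $k$.*

*Proof.* Suppose that such an algorithm exists, and fix $d\ge2$. Take a 3-CNF formula with $N$ variables and at most one satisfying assignment, and set $\log s=\lceil N/d^5\rceil$.

A tuple $Z$ consists of $d\Lambda\ge N$ bits. Identify $N$ of them with the variables. Impose one constraint for each clause, and one constraint setting each remaining bit to zero. For large $N$, this is a system as in Section 4.1, and its solutions correspond bijectively to the satisfying assignments.

Build the instance at random, so that (P1)–(P3) hold with probability $1-o(1)$. If $\mathcal X$ is empty, the formula is unsatisfiable. Otherwise, $s\le n\le s^{120d^4}$ and $k\le\operatorname{rank}Q\le3s^3$. The promised ratio therefore satisfies $\rho\le s^{2-3\varepsilon+o(1)}$. In particular, $(2\rho+1)\omega<s^3$ for large $N$.

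Suppose that the algorithm returns a point $x$ of ratio $\rho$. For an unsatisfiable formula, Proposition 1 gives $f(x)\ge-\omega$. For a satisfiable one, it gives

$$f(x)\le(1-1/\rho)f_{\max}+f_{\min}/\rho\le\omega-s^3/\rho<-\omega.$$

Suppose instead that it returns a lower bound of ratio $\rho$. For a satisfiable formula, the bound is at most $-s^3$. For an unsatisfiable one, it is at least $f_{\max}-\rho R\ge-(2\rho+1)\omega>-s^3$.

Either output decides the formula with probability at least $2/3-o(1)$, which repetition amplifies. By (3), the total time is a polynomial in $s^{120d^4}=O(2^{120N/d})$, and the degree of this polynomial does not depend on $d$. Taking $d$ large contradicts randomized ETH. $\square$

### 5.2. The Relaxation

For (DNN) itself, no hypothesis is needed. We use the following consequence of the sum-of-squares lower bounds of Grigoriev (2001) and Schoenebeck (2008). There are an unsatisfiable 3-CNF formula on $N_0\ge3$ variables and a signed measure $\pi$ on $\{0,1\}^{N_0}$ with these properties:

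- The total mass of $\pi$ is one.
- We have $\int g^2\,d\pi\ge0$ for every real polynomial $g$ of degree at most six.
- Each clause is violated on a set of $\pi$-measure zero.

In particular, the marginal of $\pi$ on any six or fewer variables is a probability distribution. The grouping of characters in the next proof also follows these papers.

**THEOREM 3.** *There are absolute constants $c_0,C_0>0$ with the following property. For every sufficiently large $K$, there is an instance of (QO) with $k\le K$, $n\le K^{C_0}$, and $R>0$, for which the value of (DNN) satisfies*

$$f_{\max}-\mathrm{LB}\ge c_0\,\frac{K^{2/3}}{\log K}\,R.$$

*Proof.* Let $d=N_0+2$, and let $s$ be the largest power of two with $3s^3\le K$. Let $\operatorname{Tr}:\mathbb F\to\mathbb F_2$ be the field trace. Impose the clauses above on the bits

$$y_h=\operatorname{Tr}\langle I_d,Z_h\rangle,\qquad h=2,\dots,d-1,$$

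where $I_d$ is the identity matrix. This system has no solution, and the slices $Z_0,Z_1$ occur in no constraint. Fix choices satisfying (P1)–(P3).

Lift $\pi$ to a signed measure $\tilde\pi$ on tuples $Z$, by spreading the mass of each $y$ uniformly over its fiber. For an $\mathbb F_2$-linear form $L(Z)$, the character $(-1)^L$ has integral zero unless $L$ is a sum of bits $y_h$.

*Claim.* If a sum $L$ of bits $y_h$ is a linear function of the parts of two views, then it involves only bits in the two corresponding clauses.

To see this, write $L=\operatorname{Tr}\sum_h\langle B_h,Z_h\rangle$. The matrices $B_h$ are uniquely determined by $L$. Hence $B_0=B_1=0$ and $B_h\in\{0,I_d\}$ for all $h$.

Let the views be $(t,i,j,\kappa)$ and $(t',i',j',\kappa')$. Let $\mathcal V$ be the space of matrices

$$p_ia_1^\top+p_{i'}a_2^\top+a_3q_j^\top+a_4q_{j'}^\top,\qquad a_1,\dots,a_4\in\mathbb F^d.$$

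Since $L$ is a linear function of the parts, there are matrices $M,M'$ such that

$$B_h\equiv t^hM+t'^hM'\pmod{\mathcal V}$$

for every slice $h$ outside $\kappa$ and $\kappa'$. The cases $h=0,1$ give $M'\equiv-M$ and $(t-t')M\equiv0$. So $B_h\in\mathcal V$ for all these slices. Matrices in $\mathcal V$ have rank at most $4<d$, which forces $B_h=0$ and proves the claim.

For two given views, replace $\pi$ by its marginal on their at most six bits, with all other bits uniform. By the claim, this changes the integral of no character of the parts. Thus the joint law of two views under $\tilde\pi$ is a probability distribution, supported on pairs of outcomes.

Let $\bar x$ list the probabilities of single outcomes, and let $\gamma\ge0$ list those of pairs. The vector $\bar x$ consists of marginals of $\tilde\pi$, so $\bar x\in\mathcal X$. The column of $\gamma$ for an outcome $o$ consists of marginals of $\tilde\pi$ restricted to $o$, which has mass $\bar x_o$. Hence $A\gamma=b\bar x^\top$.

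It remains to check the semi-definite constraint. The constant function and all indicators of outcomes are combinations of characters that each depend on one view. Group these characters into cosets modulo the characters of $y$. Distinct cosets are orthogonal under $\tilde\pi$. Within a coset, fix a member $\chi$. By the claim, every combination of its members equals $\chi\cdot g(y)$ with $\deg g\le6$, and its square has integral $\int g^2d\pi\ge0$. Therefore $\gamma\succeq\bar x\bar x^\top$.

Each coordinate of $\xi$ comes from a sign-valued function of one view, so its linearized square equals one. Thus $\mathrm{LB}\le\langle Q,\gamma\rangle=-s^3$. On the other hand, Proposition 1(a) gives $f_{\max}\ge-\omega$ and $R\le2\omega$. For large $s$, Theorem 1 then forces $R>0$, and

$$\frac{f_{\max}-\mathrm{LB}}R\ge\frac{s^3-\omega}{2\omega}=\Omega\Big(\frac{s^2}{\log s}\Big).$$

Finally, $k\le3s^3\le K<24s^3$, and (3) gives $n\le K^{C_0}$. $\square$

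## 6. Conclusions

One semi-definite RLT relaxation, followed by best responses to its scenarios and one step of negative curvature, approximates every quadratic problem over a polytope within $1+2(k^2\ln2n)^{1/3}$, relative to the range of the objective. The exponent $2/3$ is tight for this relaxation. Under randomized ETH, it is also tight for all polynomial-time algorithms whose ratio depends on $n$ only through a factor $n^{o(1)}$.

Our hard instances have many more variables than negative eigenvalues. They leave open whether $n^{2/3}$ can be improved as a function of $n$ alone, and whether Theorem 2 holds for deterministic algorithms assuming only $\mathrm P\ne\mathrm{NP}$.

## Appendix

### A. Proof of Lemma 4

**(P1).** For a fixed transversal, the determinant of its $D$ vectorized matrices $p_iq_j^\top$ is a polynomial of degree $2D$ in the entries of $2D$ distinct vectors. It is not identically zero, because unit vectors can produce all $D$ matrix units. By the Schwartz–Zippel lemma and a union bound, the basis property fails with probability at most $s^{2D}\cdot2D/|\mathbb F|=o(1)$.

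Any $D$ columns support a transversal, so their vectors $q_j$ span $\mathbb F^d$. Hence any $D$ cell values determine a row label. The same argument applies to columns. From now on, fix $p_i,q_j$ satisfying (P1).

**(P2).** For $\alpha=\alpha'$, the form equals $s^2-s\cdot s=0$. For $\alpha\ne\alpha'$, the cells in which the labels agree contribute at most $Ds$ in magnitude. The rest is a sum of at most $2s^2$ independent uniform signs. By Hoeffding's inequality, its magnitude exceeds $4s\sqrt\Lambda$ with probability at most $2e^{-4\Lambda}$. There are at most $2s\cdot4^\Lambda$ triples $(\ell,\alpha,\alpha')$, so the total failure probability is $o(1)$.

**(P3).** A line has at most $2^\Lambda s^{2D}<4^\Lambda$ choices of a label and a set of erased cells. It therefore has at most $4^{\Lambda s^2}$ families of at most $s^2$ trimmed vectors.

Fix a family without collisions. Its sum is supported on $2s^2$ coordinates. These are independent, and each is a sum $Y$ of at most $s^2$ independent uniform signs. For an independent standard Gaussian $G$,

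$$\mathbb E\,e^{Y^2/(4s^2)}=\mathbb E\,e^{GY/(\sqrt2s)}\le\mathbb E\,e^{G^2/4}=\sqrt2.$$

By Markov's inequality, the squared norm of the sum exceeds $8s^4\Lambda$ with probability at most $2^{s^2}e^{-2s^2\Lambda}$. The total failure probability is at most

$$2s\,\big(2\cdot4^\Lambda e^{-2\Lambda}\big)^{s^2}=o(1).\qquad\square$$

## References

Anstreicher, K. M. (2009). Semidefinite programming versus the reformulation-linearization technique for nonconvex quadratically constrained quadratic programming. *Journal of Global Optimization*, 43:471–484.

Bellare, M. and Rogaway, P. (1995). The complexity of approximating a nonlinear program. *Mathematical Programming*, 69:429–441.

Bernasconi, M., Castiglioni, M., Celli, A., and Farina, G. (2026). A unifying framework for quasi-polynomial optimization of fixed-degree polynomials. arXiv:2607.25693.

Bomze, I. M. and De Klerk, E. (2002). Solving standard quadratic optimization problems via linear, semidefinite and copositive programming. *Journal of Global Optimization*, 24:163–185.

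Burer, S. (2009). On the copositive representation of binary and continuous nonconvex quadratic programs. *Mathematical Programming*, 120:479–495.

Calabro, C., Impagliazzo, R., Kabanets, V., and Paturi, R. (2008). The complexity of Unique $k$-SAT: An isolation lemma for $k$-CNFs. *Journal of Computer and System Sciences*, 74:386–393.

Dinur, I. and Manurangsi, P. (2018). ETH-hardness of approximating 2-CSPs and directed Steiner network. In *Proceedings of ITCS*.

El Housni, O., Foussoul, A., and Goyal, V. (2021). LP-based approximations for disjoint bilinear and two-stage adjustable robust optimization. arXiv:2112.00868.

Feige, U. and Lovász, L. (1992). Two-prover one-round proof systems: Their power and their problems. In *Proceedings of STOC*.

Fu, M., Luo, Z.-Q., and Ye, Y. (1998). Approximation algorithms for quadratic programming. *Journal of Combinatorial Optimization*, 2:29–50.

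Grigoriev, D. (2001). Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. *Theoretical Computer Science*, 259:613–622.

Khademi, A. and Marandi, A. Quadratic optimization through the lens of adjustable robust optimization. Manuscript.

Konno, H. (1976). A cutting plane algorithm for solving bilinear programs. *Mathematical Programming*, 11:14–27.

Lovász, L. and Schrijver, A. (1991). Cones of matrices and set-functions and 0–1 optimization. *SIAM Journal on Optimization*, 1:166–190.

Nemirovski, A., Roos, C., and Terlaky, T. (1999). On maximization of quadratic form over intersection of ellipsoids with common center. *Mathematical Programming*, 86:463–473.

Nesterov, Y. (1998). Semidefinite relaxation and nonconvex quadratic optimization. *Optimization Methods and Software*, 9:141–160.

Pardalos, P. M. and Vavasis, S. A. (1991). Quadratic programming with one negative eigenvalue is NP-hard. *Journal of Global Optimization*, 1:15–22.

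Schoenebeck, G. (2008). Linear level Lasserre lower bounds for certain $k$-CSPs. In *Proceedings of FOCS*.

Sherali, H. D. and Adams, W. P. (1990). A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM Journal on Discrete Mathematics*, 3:411–430.

Spencer, J. (1977). Balancing games. *Journal of Combinatorial Theory, Series B*, 23:68–74.

Vavasis, S. A. (1992). Approximation algorithms for indefinite quadratic programming. *Mathematical Programming*, 57:279–311.

Vavasis, S. A. (1993). Polynomial time weak approximation algorithms for quadratic programming. In *Complexity in Numerical Optimization*. World Scientific.

Ye, Y. (1992). On affine scaling algorithms for nonconvex quadratic programming. *Mathematical Programming*, 56:285–300.

Ye, Y. (1999). Approximating quadratic programming with bound and quadratic constraints. *Mathematical Programming*, 84:219–226.

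Zeiss, J. A., Koßmann, G., Schwonnek, R., and Plávala, M. (2026). Finite de Finetti for convex bodies and polynomial optimization. arXiv:2601.15184.
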